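# Forward-backward evaluations for monotone inclusions without cocoercivity: a polynomial upper bound and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many preconditioned schemes for $0\in(A+B)x$ use the operators only through the forward-backward map $J$, and assume that $A$ is $M$-cocoercive. We ask how far this assumption can be weakened in $\mathbb R^d$ when only evaluations of $J$ are counted. Let $B$ be maximal monotone, let $A$ be $M$-Lipschitz, let the step $\lambda\in(0,1]$ be fixed, and let a solution lie in the unit $M$-ball. If $A$ is monotone, a deterministic algorithm reaches residual $\varepsilon\le1/2$ with $(2d)^{C}\log^2(1/\varepsilon)$ evaluations, although its running time is not polynomial. If only $A+B$ is monotone, every randomized algorithm needs $(\log(1/\varepsilon)/(Cd^2))^d$ evaluations once $\log(1/\varepsilon)\ge Cd^3\log(2d/\lambda)$. Here $C$ is an absolute constant. We also give a planar example, with monotone $A$ and one demimetric constraint, on which schemes built from linear combinations fail.

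**Keywords:** monotone inclusion problem; forward-backward splitting; oracle complexity; demimetric mapping

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 68Q17

## 1. Introduction

Let $B$ be a maximal monotone operator on a real Hilbert space $H$, and let $A:H\to H$. We consider the problem

$$\text{find } x\in H \text{ with } 0\in(A+B)x. \tag{1.1}$$

Given a preconditioner $M$ and a step $\lambda>0$, the solutions are the fixed points of the forward-backward map

$$J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A), \tag{1.2}$$

which goes back to Lions and Mercier [2]. If $A$ is $M$-cocoercive and $\lambda\le1$, then $J$ is nonexpansive in the $M$-norm.

Tseng [3] removed cocoercivity by a correction step, which for $M=I$ reads

$$x_{n+1}=Jx_n+\lambda(Ax_n-AJx_n). \tag{1.3}$$

Later remedies include those of Malitsky and Tam [4], Csetnek, Malitsky and Tam [5], and Cai and Zheng [6]. Each of them uses values of $A$ separately from the resolvent. Giselsson and Moursi [7] studied $J$ in situations where the sum is monotone but a summand need not be.

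In 2023, Anjali, Mehra, Chugh, Haque and Mlaiki [1] coupled (1.1) with the fixed point problem for finitely many demimetric mappings. For $M$-cocoercive $A$ they proposed

$$\begin{cases}\varphi_n=\zeta_n+\epsilon_n(\zeta_n-\zeta_{n-1}),\\ \upsilon_n=(1-\alpha_n)\varphi_n+\alpha_nJ\varphi_n,\\ \kappa_n=J((1-\beta_n)\upsilon_n+\beta_nJ\upsilon_n),\\ \zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n-\delta_n)J\kappa_n+\delta_nS_n\kappa_n,\end{cases} \tag{1.4}$$

where $h$ is a contraction and $S_n$ is an average of relaxed demimetric mappings. This scheme is presented as a combination of the forward-backward method with Tseng's. Unlike (1.3), however, it sees $A$ and $B$ only through $J$. How much of the range of Tseng's method can an algorithm with this access recover?

We study this question at high accuracy in $\mathbb R^d$. For Euclidean nonexpansive maps, cutting planes reach residual $\varepsilon$ with $O(d\log(1/\varepsilon))$ evaluations [8]. For small $\varepsilon$ this is optimal up to a factor $\log d$ [9]. Polynomial bounds also hold under the Minty condition [10], while general Lipschitz maps require exponentially many evaluations [11]. These results do not decide our question. Even for monotone $A$, the map $J$ may expand distances and $I-J$ may violate the Minty condition (Example 4.1).

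Our contributions are the following. In the first two, $B$ is maximal monotone, $A$ is $M$-Lipschitz, $\lambda\in(0,1]$ is fixed, and a solution lies in the unit $M$-ball.

- If $A$ is monotone, then $(2d)^C\log^2(1/\varepsilon)$ evaluations of $J$ suffice for $\varepsilon\le1/2$ (Theorem 3.1). Other computation is not counted.
- If only $A+B$ is monotone and $\log(1/\varepsilon)\ge Cd^3\log(2d/\lambda)$, then $(\log(1/\varepsilon)/(Cd^2))^d$ evaluations are necessary, even with randomization (Theorem 3.2). For fixed $\lambda<1$, access to the correction in (1.3) lowers the cost on the same class to $O(d\log(1/\varepsilon))$ (Remark 2.1).
- With a demimetric constraint, no choice of coefficients makes (1.4) valid for all monotone $M$-Lipschitz $A$, and no deterministic algorithm has a dimension-free rate (Example 4.2).

The upper bound eliminates candidates at a topological centerpoint, an idea we take from Chen, Li and Yannakakis [12] and Haslebacher, Lill, Schnider and Weber [13]. The new ingredient is a small family of candidate vector fields, obtained from a Korn-type rigidity property of monotone Lipschitz operators. The lower bound forces nested, independent binary searches, in the spirit of the planar bound for Tarski fixed points in [14]. It then realizes them through exact evaluations of a forward-backward map.

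## 2. Preliminaries

From now on $H=\mathbb R^d$, the matrix $M$ is symmetric positive definite, $\|x\|_M^2=\langle x,Mx\rangle$, and $\lambda\in(0,1]$. Standard facts on monotone operators can be found in [15].

**Definition 2.1.** The operator $A$ is *$M$-Lipschitz* if $\|Ax-Ay\|_{M^{-1}}\le\|x-y\|_M$ for all $x,y$. The class $\mathcal P$ consists of the pairs $(A,B)$ such that $A$ is $M$-Lipschitz, $B$ is maximal monotone, and $A+B$ is monotone with a zero $x^*$ satisfying $\|x^*\|_M\le1$. The subclass $\mathcal P_+$ consists of those pairs in which $A$ is also monotone.

Every $M$-cocoercive operator is monotone and $M$-Lipschitz.

**Definition 2.2.** An *algorithm* knows $d,M,\lambda,\varepsilon$ and evaluates $J$ exactly at adaptively chosen points. It *succeeds* if it outputs $x$ with $\|x-Jx\|_M\le\varepsilon$. Its *cost* is the largest number of evaluations it makes.

We change variables by $M^{1/2}$ and replace $A,B$ by $\lambda M^{-1/2}AM^{-1/2}$ and $\lambda M^{-1/2}BM^{-1/2}$. Thus, in the rest of the paper, **the norm is Euclidean, $A$ is $\lambda$-Lipschitz, and $J=(I+B)^{-1}(I-A)$.** Put

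$$r=I-J,\qquad \Phi(x,y)=\langle Ax-Ay,x-y\rangle,\qquad \phi(t)=\min\{1,\max\{0,t\}\}.$$

Since $r(x)-Ax\in B(x-r(x))$, monotonicity of $B$ gives

$$\langle r(x)-r(y),\,x-y+Ax-Ay\rangle\ge\|r(x)-r(y)\|^2+\Phi(x,y). \tag{2.1}$$

In particular, $r$ is $2$-Lipschitz.

The *width* of a convex body $K$ along $g$ is $\max_{x,y\in K}\langle g,x-y\rangle$. If a simplex has maximal volume among those with vertices in a compact set, then by Cramer's rule its barycentric coordinates lie in $[-1,1]$ on that set.

**Lemma 2.1.** *Let $K$ have centroid $o$ and width $\tau>0$ along $g$. Then $\{x\in K:\langle g,x-o\rangle>\tau/(4d^2)\}$ has at least $1/6$ of the volume of $K$.*

*Proof.* By Grünbaum's theorem [16], the part where $\langle g,x-o\rangle\ge0$ has at least $1/e$ of the volume. The classical inclusion $o-K\subset d(K-o)$ gives $\max_K\langle g,x-o\rangle\ge\tau/(2d)$. Shrink that part by the factor $1-1/(2d)$ towards a maximizer. At least half of its volume remains, and its interior lies in the stated set. ∎

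The next lemma is a version, for vector fields, of the centerpoint arguments in [12, 13].

**Lemma 2.2.** *Let $D$ be a closed ball centered at $0$. Let $\mathcal F$ be a nonempty finite family of continuous maps $U:D\to\mathbb R^d$ with $\langle U(c),c\rangle>0$ on $\partial D$. There is $c\in D$ such that, for every $g$, at most $\frac d{d+1}|\mathcal F|$ members satisfy $\langle g,U(c)\rangle>0$.*

*Proof.* Let $T(c)$ be the intersection of the sets $\operatorname{conv}\{U(c):U\in\mathcal F'\}$ over all subfamilies with $|\mathcal F'|>\frac d{d+1}|\mathcal F|$. Any $d+1$ such subfamilies share a member, so $T(c)\neq\emptyset$ by Helly's theorem. The map $T$ is bounded and has convex values and a closed graph.

Kakutani's theorem, applied to $(c,v)\mapsto\{P_D(c-v)\}\times T(c)$, gives $v\in T(c)$ with $-v$ in the normal cone of $D$ at $c$. The boundary condition excludes $c\in\partial D$. Hence $0\in T(c)$, which implies the assertion. ∎

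**Remark 2.1.** Let $(A,B)\in\mathcal P$ and $\lambda<1$. Tseng's correction supplies $g=r(x)-Ax+AJx\in(A+B)Jx$. We have $\|g\|\le2\|r(x)\|$ and

$$\langle g,x-x^*\rangle\ge\langle g,r(x)\rangle\ge(1-\lambda)\|r(x)\|^2.$$

If $\|r(x)\|>\varepsilon$, the cut through $x$ with normal $g$ therefore retains the ball of radius $(1-\lambda)\varepsilon/2$ about $x^*$. With this extra access, the center of gravity method succeeds in $O(d\log(2/((1-\lambda)\varepsilon)))$ steps.

## 3. Main result

We first treat $\mathcal P_+$. Until the end of the proof of Theorem 3.1, $A$ is monotone and $0<\varepsilon\le1/2$. Let $D$ be the closed ball of radius $10$ about $0$, and put

$$\Lambda=20d^2,\qquad \Theta=(2d)^{C_1}\ge\Lambda,\qquad s=\Theta^2,\qquad N_0=\lceil6d\log(10/\varepsilon)\rceil.$$

The absolute constant $C_1$ is fixed in Lemma 3.3. We write $X\lesssim Y$ if $X\le(2d)^CY$ for an absolute constant $C$ that does not depend on $C_1$.

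A pair $(c,z)$ is *admissible* if

$$\|c-z-s\,r(z)\|\le\|r(z)\|.$$

A *list* of length $N$ consists of affine functions $\ell_0,\dots,\ell_{N-1}$ and affine maps $V_0,\dots,V_N:\mathbb R^d\to\mathbb R^d$. Its *field* is $U=U_0$, where

$$U_N=V_N,\qquad U_k=\phi(\ell_k)V_k+(1-\phi(\ell_k))U_{k+1}. \tag{3.1}$$

Consider all lists of length at most $N_0$ whose coefficients are integer multiples of $\varepsilon/(1000dN_0)$ and have modulus at most $11/\varepsilon$. Let $\mathcal F_0$ be the set of their fields that satisfy $\langle U(c),c\rangle>0$ on $\partial D$.

**Algorithm 3.1.** Start with $\mathcal F=\mathcal F_0$ and repeat these steps.

1. Choose $c$ for $\mathcal F$ by Lemma 2.2.
2. Compute $z$ such that $(c,z)$ is admissible.
3. If $\|r(z)\|\le\varepsilon$, output $z$. Otherwise keep only the $U\in\mathcal F$ with $\langle r(z),U(c)\rangle>0$.

**Lemma 3.1.** *Step 2 can be done with $O(s^{10})$ evaluations.*

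*Proof.* If $z+tr(z)=c$ and $z'+tr(z')=c'$ with $t>0$, then (2.1) and monotonicity of $A$ give

$$\|z-z'\|^2\le\langle c-c',z-z'+Az-Az'\rangle\le2\|c-c'\|\|z-z'\|.$$

So $R_t=(I+tr)^{-1}$ is single-valued and $2$-Lipschitz on its domain. We show by induction that this domain is $\mathbb R^d$. We also bound the cost $Q(t)$ of halving the distance from a given point $x$ to $R_tc$.

For $t\le1/4$, the map $x\mapsto c-tr(x)$ is a $1/2$-contraction, so $Q(t)\le1$. For larger $t$, the map

$$Tx=R_{7t/8}(7c/8+x/8)$$

is a $1/4$-contraction, and its fixed point is $R_tc$. Three halvings from $x$ towards $Tx$ give a point within $(\frac18\cdot\frac54+\frac14)\|x-R_tc\|$ of $R_tc$. Hence $Q(t)\le3Q(7t/8)$, and $Q(s)=O(s^9)$.

Let $r^\circ=r(R_sc)$, so that $\|c-R_sc\|=s\|r^\circ\|$. Starting at $c$, after $O(\log s)$ halvings we have $\|z-R_sc\|\le\|r^\circ\|/(5s)$. Then $\|c-z-sr(z)\|\le\frac35\|r^\circ\|\le\|r(z)\|$. ∎

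The following rigidity property is the main use of the monotonicity of $A$.

**Lemma 3.2.** *Let $Y$ be a nonempty bounded set with $\Phi\le t$ on $Y\times Y$, where $t>0$.*

*(i) Every convex combination of points of $Y$ satisfies $\|A(\sum\pi_iy_i)-\sum\pi_iAy_i\|\le2\sqrt t$.*

*(ii) There is a monotone matrix $W$ with $\|W\|\le1$ such that $\|Ay-Ay'-W(y-y')\|\le28d^2\sqrt t$ for all $y,y'\in Y$.*

*Proof.* (i) Put $\bar y=\sum\pi_iy_i$ and $\bar a=\sum\pi_iAy_i$. For every $v$,

$$\begin{aligned}0&\le\sum_i\pi_i\Phi(y_i,\bar y+v)=\tfrac12\sum_{i,j}\pi_i\pi_j\Phi(y_i,y_j)-\langle\bar a-A(\bar y+v),v\rangle\\&\le t-\langle\bar a-A\bar y,v\rangle+\|v\|^2.\end{aligned}$$

Take $v=(\bar a-A\bar y)/2$.

(ii) We may assume that $Y$ is compact and has affine dimension $k\ge1$. Choose $y_0,\dots,y_k\in Y$ spanning a simplex of maximal $k$-volume. Let $\alpha_j$ be its barycentric coordinates, and put $Ly=\sum\alpha_j(y)Ay_j$. By (i), $\|A-L\|\le2\sqrt t$ on the simplex.

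For $y\in Y$, the centroid of the simplex equals the convex combination

$$\frac1{k+1}\Big(y+\sum_j(1-\alpha_j(y))y_j\Big).$$

A second use of (i) therefore gives $\|Ay-Ly\|\le4(k+1)\sqrt t$.

Mollify $A$ at radius $\sqrt t$. The result $\tilde A$ is smooth, monotone, $1$-Lipschitz and within $3\sqrt t$ of $L$ on the simplex. Let $W$ be the mean of its Jacobian over the parallelepiped $y_0+\sum_{j\ge1}[0,1/k](y_j-y_0)$, which lies in the simplex. Then $W$ is monotone and $\|W\|\le1$. Integration along the $j$th edge direction gives

$$\|W(y_j-y_0)-(Ly_j-Ly_0)\|\le6k\sqrt t.$$

Thus $\|Ay-Ay_0-W(y-y_0)\|\le(4(k+1)+6k^2)\sqrt t\le14d^2\sqrt t$ on $Y$, and (ii) follows. ∎

Since $A+B$ is maximal monotone, every point $p$ can be written uniquely as $b+sg$ with $g\in(A+B)b$. We use this decomposition only in the analysis.

**Lemma 3.3.** *Let $K\subset D$ be a convex body containing $x^*$. Let $p_0,\dots,p_d\in K$ span a simplex whose barycentric coordinates satisfy $|\alpha_j|\le\Lambda$ on $K$. Write $p_j=b_j+sg_j$ with $g_j\in(A+B)b_j$, and let $\tau>0$ bound the width of $K$ along every $g_j$.*

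*If $C_1$ is large enough, there is a map $V(c)=c+Wc-v$, with $W$ monotone, $\|W\|\le1$ and $\|v\|\le8$, such that*

$$\langle r(z),V(c)\rangle\ge\|r(z)\|^2$$

*for every admissible pair with $c\in K$ and*

$$\langle g_0,c-p_0\rangle\ge\tau/\Lambda\quad\text{or}\quad\|r(z)\|^2\ge\tau. \tag{3.2}$$

*Proof.* Add the point $p_{d+1}=b_{d+1}=x^*$, with $g_{d+1}=0$ and $\alpha_{d+1}=0$. Monotonicity of $A+B$ and of $B$ gives

$$s\|g_j\|^2\le\langle g_j,p_j-x^*\rangle\le\tau,\qquad \Phi(b_i,b_j)\le\langle g_i-g_j,p_i-p_j\rangle\le2\tau. \tag{3.3}$$

Also $\|b_j\|\le12$, because the resolvent of $A+B$ is nonexpansive and fixes $x^*$.

Let $(c,z)$ be admissible with $c\in K$. Write $r=r(z)$ and $c=z+sr+\xi$, where $\|\xi\|\le\|r\|$. Define

$$\Psi_j=\langle r,c-p_j+Az-Ab_j\rangle,\qquad E_j=\Psi_j-\langle g_j,c-p_j\rangle+\tfrac2s\|r\|^2,\qquad E=\tau+\sum_{j=0}^{d+1}E_j.$$

Monotonicity of $B$ says that $\langle r-Az-g_j+Ab_j,\,z-r-b_j\rangle\ge0$. Substituting $z-b_j=c-p_j-s(r-g_j)-\xi$, we get

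$$\begin{aligned}E_j&\ge s\|r-g_j\|^2+\langle r-g_j,r+\xi\rangle+\tfrac2s\|r\|^2+\Phi(z,b_j)\\&\ge\tfrac s2\|r-g_j\|^2+\Phi(z,b_j)\ge0.\end{aligned}$$

Together with (3.3), this yields

$$s\|r\|^2\le4E_0+2\tau\le4E,\qquad\Phi(z,b_j)\le E,\qquad|\Psi_j|\le2E. \tag{3.4}$$

**Step 1: a rough affine model.** Put $b(c)=\sum\alpha_j(c)b_j$ and $a(c)=\sum\alpha_j(c)Ab_j$. By (3.3), $\|c-b(c)\|\lesssim\sqrt{s\tau}$. Let $\bar b$ be the mean of $b_0,\dots,b_d$, and let $\beta=1/((d+1)\Lambda)$.

Apply Lemma 3.2(i) to this mean. Apply it also to the combination with weight $\beta$ at $z$ and weights $\frac1{d+1}-\beta\alpha_j(c)$ at $b_0,\dots,b_d$. Subtraction gives

$$\|A(\bar b+\beta(z-b(c)))-A\bar b-\beta(Az-a(c))\|\lesssim\sqrt E.$$

Since $z-b(c)=-sr-\xi+c-b(c)$, it follows that

$$\|Az-a(c)-\beta^{-1}[A(\bar b-\beta sr)-A\bar b]\|\lesssim\sqrt E+\sqrt{s\tau}.$$

The vector in square brackets has norm at most $\beta s\|r\|$. By monotonicity, its inner product with $r$ is nonpositive. Hence

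$$\|Az-a(c)\|\lesssim\sqrt{sE},\qquad\langle r,Az-a(c)\rangle\lesssim\|r\|(\sqrt E+\sqrt{s\tau}). \tag{3.5}$$

**Step 2: a finer model.** Call the pair *mild* if $E\le\Theta\tau$. For two mild pairs $(c,z)$ and $(c',z')$,

$$\begin{aligned}\langle r,z-z'+Az-Az'\rangle={}&\sum_j\alpha_j(c')\Psi_j\\&+\langle r,\ a(c')-Az'+(z-c)-(z'-c')\rangle.\end{aligned}$$

By (3.4) and (3.5), the right side is $\lesssim\Theta\tau$. Exchange the two pairs, add, and use (2.1). This gives $\Phi(z,z')\lesssim\Theta\tau$.

Let $Y$ consist of all the $b_j$ and all $z$ that occur in mild pairs. This set is bounded, and $\Phi\lesssim\Theta\tau$ on $Y\times Y$. Lemma 3.2(ii) gives a monotone $W$ with $\|W\|\le1$ and

$$\|Ay-Ay'-W(y-y')\|\lesssim\sqrt{\Theta\tau}\qquad(y,y'\in Y). \tag{3.6}$$

Put $\Delta_j=\langle r,Az-Ab_j-W(c-b_j)\rangle$. We claim that

$$\Delta_j\lesssim E/\sqrt\Theta. \tag{3.7}$$

*Case 1.* The pair is mild. By (3.4), (3.6) and monotonicity of $W$,

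$$\Delta_j=\langle r,Az-Ab_j-W(z-b_j)\rangle-\langle r,W(sr+\xi)\rangle\lesssim\|r\|\sqrt{\Theta\tau}+\|r\|^2\lesssim E\sqrt{\Theta/s}.$$

*Case 2.* We have $E>\Theta\tau$. Write

$$\Delta_j=\langle r,Az-a(c)\rangle+\sum_i\alpha_i(c)\langle r,Ab_i-Ab_j-W(b_i-b_j)\rangle+\langle r,W(b(c)-c)\rangle.$$

By (3.4)–(3.6), this is $\lesssim\|r\|(\sqrt E+\sqrt{s\tau})\lesssim E/\sqrt s+\sqrt{\tau E}$.

As $s=\Theta^2$, both cases give (3.7).

**Step 3: the field.** Let $\omega=1/(8d\Lambda)$, and take the weights $w_0=1/4$, $w_1=\dots=w_d=\omega$ and $w_{d+1}=3/4-d\omega$. Put $v=\sum w_j(p_j+Wb_j)$. Then $\|v\|\le22(\frac14+d\omega)+2\le8$, and

$$\langle r,V(c)\rangle=\sum_jw_j(\Psi_j-\Delta_j).$$

Either alternative in (3.2) implies $\langle g_0,c-p_0\rangle+E_0/2\ge\tau/\Lambda$. For the second alternative, this holds because (3.4) gives $E_0\ge4\tau$. Therefore

$$\sum_jw_j\Psi_j\ge\frac\tau{4\Lambda}+\frac{E_0}8+\omega\sum_{j\ge1}E_j-d\omega\tau-\frac{8E}{s^2}\ge\Big(\omega-\frac8{s^2}\Big)E.$$

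The constant in (3.7) does not depend on $\Theta$. For a sufficiently large absolute $C_1$, we conclude that

$$\langle r,V(c)\rangle\ge\omega E/2\ge\omega s\|r\|^2/8\ge\|r\|^2.\qquad∎$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2]$, Algorithm 3.1 succeeds on every pair in $\mathcal P_+$ with at most $(2d)^C\log^2(1/\varepsilon)$ evaluations of $J$.*

*Proof.* We construct a member of $\mathcal F_0$ that is never discarded.

Start with $K_0=D$. Suppose that $K_k$ contains the ball of radius $\varepsilon$ about $x^*$. Take a simplex of maximal volume in $K_k$, and shrink it by the factor $3/\Lambda$ towards the centroid $o$ of $K_k$. The new simplex, with vertices $p_j$, has $|\alpha_j|\le1+2\Lambda/3\le\Lambda$ on $K_k$. Let $\tau$ be the largest width of $K_k$ along the corresponding $g_j$. Number the vertices so that $g_0$ attains it.

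If $\tau\le\varepsilon^2$, put $N=k$. Take $V_N$ from Lemma 3.3 with $\varepsilon^2$ in place of $\tau$, and stop. Otherwise take $V_k$ from that lemma and put

$$\ell_k(c)=\Lambda\langle g_0,c-p_0\rangle/\tau-1,\qquad K_{k+1}=K_k\cap\{\ell_k\le1\}.$$

For $\|c-x^*\|\le\varepsilon$, (3.3) gives

$$\langle g_0,c-p_0\rangle\le\varepsilon\|g_0\|-s\|g_0\|^2\le\varepsilon^2/(4s)\le2\tau/\Lambda.$$

So the ball is retained. On $K_{k+1}$ we have $\langle g_0,c-o\rangle\le5\tau/\Lambda=\tau/(4d^2)$. By Lemma 2.1, the volume shrinks by a factor of at most $5/6$. The construction therefore stops with $N\le N_0$.

Let $U$ be the field of this list. The vector $U(c)$ is a convex combination of the $V_k(c)$. The weight of $V_k$ is positive only if $c\in K_k$, and either $\ell_k(c)>0$ or $k=N$. By Lemma 3.3, every admissible pair with $c\in D$ and $\|r(z)\|>\varepsilon$ satisfies

$$\langle r(z),U(c)\rangle\ge\|r(z)\|^2.$$

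Moreover, $\|V_k\|\le28$ on $D$, and $\langle U(c),c\rangle\ge20$ on $\partial D$.

By (3.3), $\|\nabla\ell_k\|\le\Lambda/\sqrt{s\tau}\le1/\varepsilon$. So all coefficients have modulus at most $11/\varepsilon$. Round them towards zero to multiples of $\varepsilon'=\varepsilon/(1000dN_0)$. Each $\ell_k$ and each $V_k$ changes by at most $11d\varepsilon'$ on $D$. By (3.1), $U$ changes by at most $11d\varepsilon'(1+56N_0)\le\varepsilon$. The rounded field thus belongs to $\mathcal F_0$ and is never discarded.

By Lemma 2.2, each unsuccessful round leaves at most $d/(d+1)$ of the family. The number of rounds is at most

$$1+(d+1)\log|\mathcal F_0|=O\big(d^3N_0\log(2d/\varepsilon)\big).$$

Lemma 3.1 completes the proof. ∎

We now turn to the class $\mathcal P$. We first build a monotone operator $F$ and a relatively small perturbation $\rho$ of it that conceals its zero. We then show that $\rho$ can be imitated by a forward-backward residual.

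Let $m$ be an integer with

$$m\ge10(d+1),\qquad 2^{m/2}\ge1200\,m^d/\lambda. \tag{3.8}$$

Put $\delta=2^{-m}$ and

$$\gamma=\delta^{2d+3},\quad a=\delta^{15d^2},\quad\eta=8\delta,\quad\mu_j=\delta^{2j},\quad t_j=\delta^{d-j},\quad h_j=\gamma^{2j}/t_j.$$

For $1\le j\le d$, assign independent uniform values in $[0,1]$ to the nodes of the lattice $\mu_j\mathbb Z^{j-1}$. Let $\nu_j$ be their multilinear interpolant. In particular, $\nu_1$ is a random constant.

Write $[t]_R$ for the projection of $t$ onto $[-R,R]$. For $x\in\mathbb R^d$, define

$$\xi_j=[x_j/h_j]_2,\qquad u_j=\frac{\xi_j-\nu_j(\xi_1,\dots,\xi_{j-1})}{\delta},\qquad\Gamma_j=\frac{\xi_j}2+[u_j]_1,$$

$$\chi_j=\prod_{i>j}\phi(2-4|\Gamma_i|),\qquad F_j(x)=t_j\Gamma_j,\qquad\rho_j(x)=t_j\Big(\frac{\xi_j}2+\chi_j[u_j]_1\Big).$$

As a function of $(\xi_1,\dots,\xi_j)$ with the maximum norm, $u_j$ is $d/(\delta\mu_j)$-Lipschitz.

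**Lemma 3.4.** *For every choice of the node values, the following hold.*

*(i) $F$ is monotone and has a zero in the unit ball.*

*(ii) $F$ and $\rho$ are $1/a$-Lipschitz. At every point, $\|\rho\|\le4$ and $\|\rho-F\|\le\eta\|\rho\|$.*

*(iii) If $|u_i(x)|\ge1$, then $\|\rho(x)\|>a$, and $\rho(x)$ does not depend on $\nu_1,\dots,\nu_{i-1}$.*

*Proof.* Put $L=\delta^{-2d-2}$. This bounds the Lipschitz constants of all the $u_j$ in the variable $\xi$, and $L\gamma=\delta$.

(i) Since $F$ is Lipschitz, it suffices to show that its Jacobian is monotone almost everywhere. If $|x_j|>2h_j$, both row $j$ and column $j$ vanish. On the remaining indices, the matrix $(\partial\Gamma_j/\partial\xi_i)$ is triangular. Its diagonal entries are at least $1/2$, and its other entries have modulus at most $L$.

Given $v$, put $y_j=\gamma^j|v_j|/h_j$ on these indices. As $t_jh_j=\gamma^{2j}$,

$$\langle F'(x)v,v\rangle\ge\tfrac12\|y\|^2-L\sum_{i<j}\gamma^{j-i}y_iy_j\ge(\tfrac12-2\delta)\|y\|^2\ge0.$$

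At $\xi_j=\pm2$ we have $\Gamma_j=\pm2$. We can therefore solve $\Gamma_1=0,\dots,\Gamma_d=0$ in turn. The resulting zero has norm at most $2\sum h_j\le2d\delta\le1$.

(ii) In the variable $\xi$, each $\Gamma_j$ is $2L$-Lipschitz and each $\chi_j$ is $8dL$-Lipschitz. Also $\sum t_j\le2$ and $h_j\ge\gamma^{2d}$. Hence $\|\rho\|\le4$, and both maps have Lipschitz constant at most $20dL\gamma^{-2d}\le\gamma^{-2d-1}\le1/a$.

If all $|\Gamma_j|\le1/4$, then $\rho=F$. Otherwise let $k$ be the largest index with $|\Gamma_k|>1/4$. Then $\rho_j=F_j$ for $j\ge k$. So $\|\rho\|\ge t_k/4>a$, and

$$\|\rho-F\|\le\sum_{j<k}t_j\le2\delta t_k\le\eta\|\rho\|.$$

(iii) Since $0\le\nu_i\le1$, the inequality $|u_i|\ge1$ implies $|\Gamma_i|\ge1/2$. The preceding paragraph gives $\|\rho\|>a$. Moreover, $\chi_j=0$ for all $j<i$, which gives the last assertion. ∎

**Lemma 3.5.** *Suppose a randomized procedure makes $n<(m/4)^d$ adaptive queries to $\rho$. With probability at least $7/8$, all its queries satisfy $\|\rho(x)\|>a$.*

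*Proof.* For two queries, let $\operatorname{dist}_j$ be the maximum-norm distance between their vectors $(\xi_1,\dots,\xi_{j-1})$, with $\operatorname{dist}_1=0$. Call every query *$(d+1)$-fresh*. For $j=d,\dots,1$, we use two further terms.

- A query is *$j$-close* if it is $(j+1)$-fresh and $|u_j|\le2$.
- A query is *$j$-fresh* if it is $j$-close and its $\operatorname{dist}_j$ from every earlier $j$-close query exceeds $4\mu_j$.

Let $N_j$ be the number of $j$-fresh queries, so that $N_{d+1}=n$.

*Claim.* If a query $x$ has $|u_i(x)|<1$ for all $i\ge j$, then some $j$-fresh query, made no later than $x$, is within $\operatorname{dist}_j\le5n\mu_j$ of $x$.

This is trivial for $j=d+1$. For smaller $j$, induction gives a $(j+1)$-fresh $x'$ with $\operatorname{dist}_{j+1}(x,x')\le5n\mu_{j+1}$. Since $5nd\delta\le1$ by (3.8),

$$|u_j(x)-u_j(x')|\le1,\qquad\operatorname{dist}_j(x,x')\le\mu_j. \tag{3.9}$$

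Thus $x'$ is $j$-close. Going back through earlier $j$-close queries, in fewer than $n$ steps of length at most $4\mu_j$, we reach a $j$-fresh one. This proves the claim.

Now fix $j$, the random choices of the procedure, and all $\nu_i$ with $i\ne j$. Label each $(j+1)$-fresh query by $+$, $-$ or $0$, according as $u_j>2$, $u_j<-2$ or $|u_j|\le2$. At each label $0$, reveal the nodes of $\nu_j$ within maximum-norm distance $2\mu_j$ of that query's $(\xi_1,\dots,\xi_{j-1})$.

These data determine every answer. Indeed, by Lemma 3.4(iii), the value $[u_j(x)]_1$ is needed only if $|u_i(x)|<1$ for all $i>j$. In that case the claim supplies a labelled query $x'$ satisfying (3.9). If its label is $\pm$, then $[u_j(x)]_1=\pm1$. If its label is $0$, the revealed nodes determine $u_j(x)$.

Fix $k\ge1$ and a string in $\{+,-,0\}^{\lfloor mk/4\rfloor}$. Simulate the procedure by the rule just described, but read the labels from this string, and halt if it runs out. The simulation inspects $\nu_j$ only at the revealed nodes.

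Whenever the simulation declares a query $j$-fresh, no vertex of the query's lattice cell has been revealed before. One vertex has interpolation weight at least $2^{1-d}$. The conditional probability that this query really has $|u_j|\le2$ is therefore at most $2^{d+1}\delta$. So the probability that there are $k$ such declarations, the first $k$ of which are all correct, is at most $(2^{d+1}\delta)^k$.

If $N_{j+1}\le mk/4$, one of the strings reproduces the real run with correct labels. By the union bound and (3.8),

$$\Pr(N_j\ge k,\ N_{j+1}\le mk/4)\le3^{mk/4}(2^{d+1}\delta)^k\le2^{-mk/2}.$$

Sum over $k$ and $j$. Outside an event of probability at most $2d\,2^{-m/2}\le1/8$, we have $N_j\le4N_{j+1}/m$ for all $j$. Then $N_1\le(4/m)^dn<1$. By the claim, no query has all $|u_i|<1$, and Lemma 3.4(iii) applies. ∎

**Lemma 3.6.** *Fix the node values, and put $\kappa=\eta^{3/2}a^2/4$ and $J_0=I-\kappa\rho$. There is a random pair in $\mathcal P$ whose forward-backward map satisfies*

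$$\Pr(Jx\ne J_0x)\le4d\sqrt\eta$$

*for each $x$ with $\|\rho(x)\|>a$.*

*Proof.* By (3.8), $\sqrt{d\eta}\le\lambda/400$. Put $e=\kappa(\rho-F\circ J_0)$. By Lemma 3.4(ii), $e$ is $3\kappa/a$-Lipschitz and $\|e\|\le2\eta\kappa\|\rho\|$ pointwise. We seek a $\lambda/3$-Lipschitz map $G$ that, with high probability, satisfies

$$G(x)-G(J_0x)=e(x). \tag{3.10}$$

Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $\sigma=\eta a^2$. Consider a cube $Q$ whose center $q$ has $\|\rho(q)\|\ge a/2$. Put

$$\theta=\kappa\|\rho(q)\|,\qquad k=\lceil4\sqrt d\,\sigma/\theta\rceil,\qquad\psi(x)=\phi\Big(\frac{\operatorname{dist}(x,Q^c)}{\sqrt\eta\,\sigma}\Big),$$

$$G_Q(x)=\psi(x)\sum_{i=0}^{k-1}(\psi e)(J_0^ix).$$

Here $\theta\le4\kappa=\sqrt\eta\,\sigma$, so $k\le5\sqrt d\,\sigma/\theta$.

Within distance $8\sqrt d\,\sigma$ of $q$ we have $\|\rho-\rho(q)\|\le\|\rho(q)\|/2$. An orbit of $J_0$ starting in $Q$ therefore stays in that region for $k$ steps. Each step has length at most $3\theta/2$ and advances at least $\theta/2$ in the direction $-\rho(q)$. Hence $J_0^kx\notin Q$ for $x\in Q$. By telescoping, $G_Q$ satisfies (3.10) whenever $\psi(x)=\psi(J_0x)=1$.

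The function $\psi e$ is bounded by $3\eta\theta$. Its Lipschitz constant is at most

$$3\kappa/a+3\sqrt\eta\,\theta/\sigma\le9\sqrt\eta\,\theta/\sigma.$$

For $i\le k$, the Lipschitz constant of $J_0^i$ is at most $\exp(k\kappa/a)\le\exp(10\sqrt d\,\eta)\le2$. So the sum in $G_Q$ is $90\sqrt{d\eta}$-Lipschitz and is bounded by $15\sqrt d\,\eta\sigma$. It follows that $G_Q$ has Lipschitz constant at most $105\sqrt{d\eta}\le\lambda/3$.

Let $G=G_Q$ on these cubes and $G=0$ on all others. Every piece vanishes on the boundary of its cube, so $G$ is $\lambda/3$-Lipschitz.

If $\|\rho(x)\|>a$, the cube containing $x$ is one of those considered above. With probability at least $1-4d\sqrt\eta$, the point $x$ is at distance at least $2\sqrt\eta\,\sigma$ from its boundary. Since $\|J_0x-x\|\le\sqrt\eta\,\sigma$, equation (3.10) then holds.

Finally, put $\alpha=\lambda/2$ and

$$A=(1+\alpha)G-\alpha I,\qquad B=(1+\alpha)\kappa F-A.$$

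The map $(1+\alpha)G$ is $\alpha$-Lipschitz. Thus $A$ is $\lambda$-Lipschitz and $-A$ is monotone. So $B$ is continuous and monotone, hence maximal monotone. The sum $A+B$ is a positive multiple of $F$, and therefore $(A,B)\in\mathcal P$.

The equation $Jx=y$ is equivalent to $Gx-Gy=x-y-\kappa F(y)$. For $y=J_0x$, this is exactly (3.10). ∎

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $\lambda\in(0,1]$ and $\log(1/\varepsilon)\ge Cd^3\log(2d/\lambda)$. Every randomized algorithm that succeeds with probability at least $1/2$ on each pair in $\mathcal P$ has cost at least*

$$\Big(\frac{\log(1/\varepsilon)}{Cd^2}\Big)^d.$$

*Proof.* Take $m=\lfloor\log_2(1/\varepsilon)/(75d^2)\rfloor$. For large $C$, condition (3.8) holds. Moreover, $\varepsilon\le a^5\le\kappa a$.

Count the output as one further query, and suppose that the total number $n$ of queries is less than $(m/4)^d$. Run the algorithm with $J_0$ in place of $J$. By Lemma 3.5, with probability at least $7/8$ all $n$ points satisfy $\|\rho(x)\|>a$.

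This run is independent of the grid shift in Lemma 3.6. Given such a run, $J$ and $J_0$ agree at all its points except with probability at most $4dn\sqrt\eta\le1/8$, by (3.8). When they agree, the run with $J$ is identical, and its output satisfies

$$\|x-Jx\|=\kappa\|\rho(x)\|>\varepsilon.$$

Thus the algorithm fails with probability at least $3/4$ on a random pair in $\mathcal P$, and hence on some fixed pair. This is a contradiction. The cost is therefore at least $(m/4)^d-1\ge(m/8)^d$, which gives the stated bound. ∎

In particular, for any fixed $\lambda\in(0,1]$, no bound of the form $f(d)\log^k(1/\varepsilon)$ with $k$ independent of $d$ holds on $\mathcal P$. Taking all demimetric mappings to be the identity transfers the lower bound to the common solution problem of [1] with $(A,B)\in\mathcal P$.

## 4. Numerical example

The following two examples are computed exactly. Both use $\lambda=1/2$, the step chosen in the experiments of [1], and the normalization of Section 2.

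**Example 4.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $Ax=ix/2$ and $Bx=-ix/4$. This pair is in $\mathcal P_+$, and its only solution is $0$. We have

$$Jx=\frac{18-4i}{17}\,x,\qquad\langle r(x),x\rangle=-\frac{\|x\|^2}{17}.$$

Thus $J$ expands distances, and at every $x\ne0$ the usual cut $\{y:\langle r(x),y-x\rangle\le0\}$ discards the solution. So the cutting-plane argument for nonexpansive maps does not give Theorem 3.1.

**Example 4.2.** Let $d\ge2$, let $u\perp e_1$ be a unit vector, and put $\nu=e_1-u/2$. Define

$$Ax=\tfrac12(x_1u-\langle u,x\rangle e_1),\qquad B=N_{\nu^\perp}-A,$$

where $N_{\nu^\perp}$ is the normal cone of the hyperplane $\nu^\perp$. Since $A$ is skew, this pair is in $\mathcal P_+$. For $t=\langle\nu,x\rangle$ and $y=x-te_1$, we have $y\in\nu^\perp$ and $x-Ax-y=t\nu-Ay\in By$. Hence

$$Jx=x-\langle\nu,x\rangle e_1.$$

Let $S$ be the metric projection onto $\{x:x_1=1/4\}$. It is continuous and $(-1)$-demimetric. The point $e_1/4+u/2$ is a common fixed point of $J$ and $S$ in the unit ball. However, every $x\perp u$ satisfies

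$$\|x-Jx\|+\|x-Sx\|=|x_1|+|x_1-\tfrac14|\ge\tfrac14. \tag{4.1}$$

Both $J$ and $S$ preserve the line $\mathbb Re_1$. Any scheme that starts on this line and forms linear combinations of earlier points and their images satisfies (4.1) forever. This includes (1.4) with $h(x)=x/2$ and arbitrary coefficients, already for $d=2$.

Now let $d\ge3$, and take any deterministic algorithm that knows $S$ and evaluates $J$ at most $d-3$ times. Answer each query $x$ by $x-x_1e_1$. Afterwards, choose $u$ orthogonal to $e_1$, to all the queries and to the output. All the answers are then correct, and the output satisfies (4.1).

## 5. Conclusions

For the inclusion alone, with an $M$-Lipschitz forward operator, a fixed step $\lambda\le1$ and a solution in the unit ball, cocoercivity can be weakened to monotonicity of $A$. The number of forward-backward evaluations stays polynomial in $d$ and $\log(1/\varepsilon)$. Weakening it further to monotonicity of $A+B$ makes this number exponential in $d$ at high accuracy. For $\lambda<1$, Tseng's correction is then exponentially more informative than the map it corrects.

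We have not determined the best power of $d$ in Theorem 3.1, or whether its second logarithm is needed. We also leave open a polynomial-time version of that theorem and its extension to demimetric constraints.

## Use of AI tools declaration

This article was written by an AI system.

## References

1. Anjali, S. Mehra, R. Chugh, S. Haque, N. Mlaiki, Iterative algorithm for solving monotone inclusion and fixed point problem of a finite family of demimetric mappings, *AIMS Math.*, **8** (2023), 19334–19352.
2. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
3. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
4. Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, arXiv:1808.04162.
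5. E. R. Csetnek, Y. Malitsky, M. K. Tam, Shadow Douglas–Rachford splitting for monotone inclusions, arXiv:1903.03393.
6. Y. Cai, W. Zheng, Last-iterate convergence of anchored gradient descent, arXiv:2604.12235.
7. P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.
8. Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity*, **15** (1999), 200–213.
9. J. Diakonikolas, C. Guzmán, D. Martínez-Rubio, Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, arXiv:2612.31196.
10. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
11. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.
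12. X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, arXiv:2403.19911.
13. S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.
14. K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, *Proc. ITCS*, 2020.
15. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
16. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, **10** (1960), 1257–1261.
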